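# A NEARLY OPTIMAL JACOBIAN-FREE METHOD USING A NONSYMMETRIC PERRY UPDATE FOR MONOTONE EQUATIONS WITH SCHATTEN-LIPSCHITZ JACOBIANS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F$ be a monotone map on $\mathbb R^n$ with a zero within distance $R$ of the starting point. Suppose that, in the Schatten $p$-norm, its Jacobian is at most $L$ at that point and is $M$-Lipschitz, where $1\le p\le\infty$. We develop a secant method that finds $x$ with $\|F(x)\|\le\varepsilon$ from $O(T^{p/(p+1)}\log T)$ values of $F$, where $T=(LR+MR^2)/\varepsilon\ge2$. The bound is independent of $n$. The method uses no Jacobians or transposed products, and it does not need to know $p$, $L$ or $M$. If $F$ is the gradient of a convex function, a momentum version reaches function error $\varepsilon$ from $O(T^{p/(2p+1)}\log T)$ gradients, now with $T=(LR^2+MR^3)/\varepsilon$. We prove that, in sufficiently high dimension, both bounds are optimal among deterministic methods up to the logarithmic factor.

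**Keywords.** Monotone equations; convex minimization; Perry matrix; quasi-Newton update; Schatten norm; evaluation complexity.

**AMS subject classifications.** 65H10; 65K05; 90C53; 90C60.

## 1. Introduction

Conjugate gradient and quasi-Newton methods are designed for large problems of the form
$$F(x)=0,\quad x\in\mathbb R^n, \tag{1.1}$$
in which only values of $F$ are available. We assume that $F$ is monotone, that is, $(F(x)-F(z))^{\mathrm T}(x-z)\ge0$ for all $x,z$. This covers convex minimization, where $F=\nabla f$, and convex-concave saddle point problems.

Given a step $s$ and the corresponding gradient difference $y$, Perry [19] wrote a conjugate gradient direction as $-Q^{\mathrm P}\nabla f$ with a nonsymmetric matrix $Q^{\mathrm P}$. Following Andrei [2], Chen [5] modified it to $Q^{\mathrm{NP}}$, where
$$Q^{\mathrm P}=I-\frac{sy^{\mathrm T}}{s^{\mathrm T}y}+\frac{ss^{\mathrm T}}{s^{\mathrm T}y},\qquad Q^{\mathrm{NP}}=I-\frac{sy^{\mathrm T}-ys^{\mathrm T}}{s^{\mathrm T}y}+\frac{ss^{\mathrm T}}{s^{\mathrm T}y}. \tag{1.2}$$
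The middle term of $Q^{\mathrm{NP}}$ is skew-symmetric, so this matrix has a positive definite symmetric part whenever $s^{\mathrm T}y>0$. The resulting direction also satisfies the Dai-Liao conjugacy condition [6]. Chen studies global convergence and reports that the method remains efficient as $n$ grows to $100000$, but gives no bound on the number of evaluations.

For linear problems there is a classical explanation of such behavior. Let $\|X\|_p$ be the Schatten norm, which is the $\ell_p$-norm of the singular values of $X$. If $\|F'\|_p\le L$, the $k$-th singular value is at most $Lk^{-1/p}$, and a Krylov method can remove the larger ones in $O(k)$ steps. On convex quadratics, conjugate gradients therefore improve the rate $N^{-2}$ to $N^{-2-1/p}$ in any dimension, where $N$ is the number of evaluations. We ask whether secant information can preserve this gain globally when $F$ is nonlinear.

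For Lipschitz monotone maps, the optimal dimension-free residual rate is $N^{-1}$ [17, 23]. When the Jacobian is Lipschitz and can be evaluated, the rate improves, up to logarithms, to $N^{-2}$ [4] and further to $N^{-5/2}$ [12, 24, 25]. Jacobians can be reused [3, 21], but even one finite-difference Jacobian costs $n$ values of $F$. Bounds for uniformly inexact Jacobians retain a term of order $N^{-1}$ [1].

The closest Jacobian-free result is due to Jiang and Mokhtari [11]. For monotone maps with $F$ and $F'$ Lipschitz, their quasi-Newton method has the gap rate
$$O\big(\min\{N^{-1},\ \sqrt n\,N^{-5/4}\}\big). \tag{1.3}$$
For convex minimization they obtained $O(\min\{N^{-2},\sqrt{n\log N}\,N^{-5/2}\})$ [10]. Both analyses measure the matrix error in the Frobenius norm. Liu et al. [14] studied minimization under Schatten bounds on the Hessian. Their nonquadratic results assume Lipschitz continuity only in the operator norm, so they concern a different class from ours.

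We answer the question for Jacobians that are bounded at $x_0$ and Lipschitz in the Schatten $p$-norm. Up to logarithmic factors, the optimal deterministic dimension-free rates are
$$\|F(x)\|\asymp\frac{LR+MR^2}{N^{1+1/p}}\qquad\text{and}\qquad f(x)-\min f\asymp\frac{LR^2+MR^3}{N^{2+1/p}}$$
for monotone equations and convex minimization, respectively. These are the exponents of the linear problems, and one algorithm attains them for all $p$ simultaneously. In particular, the case $p=1$ replaces $\sqrt n\,N^{-5/4}$ in (1.3) by $nN^{-2}$, up to logarithms.

The main difficulty is to follow a moving nonsymmetric Jacobian, without access to its transpose, at a cost that is linear in its nuclear-norm variation. For this we use the feature of (1.2) noted above: our matrices are nonsymmetric, and only their symmetric parts are kept positive definite.

Section 2 presents the update and the algorithm, and Section 3 proves the upper bounds. Section 4 gives the lower bounds and compares the results with earlier work. Section 5 concludes.

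## 2. A proximal Perry secant method

We write $\|\cdot\|$ for the Euclidean norm and the operator norm, and $\bar B=(B+B^{\mathrm T})/2$. Let $\mathcal P$ be the set of real $n\times n$ matrices with $\bar B\succ0$. Every $B\in\mathcal P$ is invertible and defines the dual norms
$$\|v\|_B=(v^{\mathrm T}Bv)^{1/2},\qquad \|v\|_B^*=(v^{\mathrm T}\bar B^{-1}v)^{1/2}.$$

For $B\in\mathcal P$ and $s^{\mathrm T}y>0$, we use the update
$$B_+=B+\frac{(y-Bs)(y+B^{\mathrm T}s)^{\mathrm T}}{s^{\mathrm T}y+s^{\mathrm T}Bs}. \tag{2.1}$$
It satisfies $B_+s=y$, and Lemma 3.1 shows that $B_+\in\mathcal P$. For $H=B^{-1}$, the Sherman-Morrison formula gives
$$H_+=H+\frac{(s-Hy)(s+H^{\mathrm T}y)^{\mathrm T}}{s^{\mathrm T}y+y^{\mathrm T}Hy}. \tag{2.2}$$
This is a member of Huang's family [9]. Its right-hand vector is the sum of those in the updates of McCormick and Pearson [18]. For $H=I$ we have
$$H_+^{\mathrm T}=I-\frac{sy^{\mathrm T}-ys^{\mathrm T}}{s^{\mathrm T}y+\|y\|^2}+\frac{ss^{\mathrm T}-yy^{\mathrm T}}{s^{\mathrm T}y+\|y\|^2},$$
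which is $Q^{\mathrm{NP}}$ corrected so that its transpose satisfies the secant equation.

We apply (2.1) to equations $G=0$ in which $G$ is $1$-strongly monotone. Unit secant steps may leave the region where $G$ is nearly affine, so we extend $G$ radially from that region. Given a starting point $z$ with $G(z)\ne0$, put $\Delta=2\|G(z)\|$ and
$$\widetilde G(z+h)=G(z)+\frac{G(z+th)-G(z)}{t},\qquad t=\min\{1,\Delta/\|h\|\}. \tag{2.3}$$
One value of $\widetilde G$ costs one value of $G$, and $\widetilde G(z+h)=G(z+h)$ for $\|h\|\le\Delta$.

**Algorithm 2.1 (inner iteration)**

**Step 0.** Given $G$, $z$, $B_0\in\mathcal P$ and $\eta\in(0,1)$, set $u_0=z$, $g_0=G(z)$ and $k=0$.

**Step 1.** If $\|g_k\|\le\eta\|g_0\|/(k+1)$, return $u_k$ and $B_k$.

**Step 2.** Compute $s_k=-B_k^{-1}g_k$, $u_{k+1}=u_k+s_k$, $g_{k+1}=\widetilde G(u_{k+1})$ and $y_k=g_{k+1}-g_k$.

**Step 3.** If $s_k^{\mathrm T}y_k\le0$, report failure. Otherwise compute $B_{k+1}$ by (2.1), increase $k$ by one and go to Step 1.

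Strong monotonicity gives $h^{\mathrm T}(\widetilde G(z+h)-G(z))\ge\|h\|^2$, and hence $\|h\|\le\|\widetilde G(z+h)\|+\|G(z)\|$. Any returned point $u$ therefore lies in the ball where $\widetilde G=G$, and it satisfies
$$\|G(u)\|\le\eta\|G(z)\|,\qquad \|u-z\|\le(1+\eta)\|G(z)\|. \tag{2.4}$$

The outer iteration is the proximal point method [20] applied to
$$F_\mu(z)=F(z)+\mu(z-x_0)$$
for decreasing values of $\mu$. Mode $q=1$ is for monotone maps. Mode $q=2$ is for gradients of convex functions, and it adds the momentum of the accelerated proximal point method [8, 13].

**Algorithm 2.2 (PPS)**

**Step 0.** Choose $q\in\{1,2\}$, $R_0>0$ and $x_0$ with $F(x_0)\ne0$. Set $x=x_0$, $\mu=\mu_0=\|F(x_0)\|/R_0$ and $m=1$.

**Step 1.** Begin a *stage*. Set $\gamma=\mu m^q$, $\eta=1/(320m)$, $B^{(0)}=I$ and $z_{-1}=z_0=x$. Set $\beta=0$ if $q=1$, and $\beta=(m-1)/(m+1)$ if $q=2$.

**Step 2.** For $j=1,\dots,6m$, define
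$$w_j=z_{j-1}+\beta(z_{j-1}-z_{j-2}),\qquad G_j(z)=\gamma^{-1}F_\mu(z)+(1-m^{-q})(z-w_j), \tag{2.5}$$
and apply Algorithm 2.1 to $(G_j,z_{j-1},B^{(j-1)},\eta)$ to obtain $z_j$ and $B^{(j)}$. Abandon the stage as soon as a failure is reported, or the number of evaluations of $F$ in the stage would exceed
$$m(304+24\log_2m). \tag{2.6}$$

**Step 3.** If the stage was abandoned, double $m$. Otherwise accept $x=z_{6m}$ and halve $\mu$. Go to Step 1.

**Remark 2.1.** We have $G_j'=I+F'/\gamma$, so $G_j$ is $1$-strongly monotone. The value $F(z_{j-1})$ is already known when the $j$-th call begins. Thus, apart from $F(x_0)$, PPS makes one evaluation per inner step.

**Remark 2.2.** By (2.2), no linear system has to be solved. After $k$ updates in a stage, $H$ can be stored as the identity plus $k$ rank-one terms, or as a full matrix. Storage and work per step are $O(n\min\{k+1,n\})$.

## 3. Convergence analysis

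We work in exact arithmetic under the following assumption.

**Assumption A**

(i) The map $F:\mathbb R^n\to\mathbb R^n$ is monotone and continuously differentiable, and it has a zero $x^*$ with $\|x_0-x^*\|\le R$.

(ii) For some $p\in[1,\infty]$ and $L,M\ge0$,
$$\|F'(x_0)\|_p\le L,\qquad \|F'(x)-F'(z)\|_p\le M\|x-z\|\quad\forall x,z\in\mathbb R^n.$$

In mode $q=2$ we also assume that $F=\nabla f$, so that $f$ is convex. We put $\Lambda=L+MR$ and note that $\|F(x_0)\|\le\Lambda R$.

For example, let $F$ be an average of maps $x\mapsto U_iF_i(U_i^{\mathrm T}x)$, where $U_i\in\mathbb R^{n\times d}$ and $\|U_i\|\le1$. Suppose that each $F_i$ is monotone on $\mathbb R^d$, with Jacobian bounded by $L'$ and $M'$-Lipschitz in the operator norm. Then (ii) holds with $p=1$, $L=dL'$ and $M=dM'$, whatever $n$ is. The case $d=1$ includes logistic regression with bounded feature vectors.

We begin with a single update. For $B\in\mathcal P$ and $s^{\mathrm T}y>0$, define $a,b,r,c$ and $\theta\ge0$ by
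$$a=s^{\mathrm T}y,\quad b=s^{\mathrm T}Bs,\quad r=y-Bs,\quad c=y+B^{\mathrm T}s,\quad \sinh\theta=\frac{\|r\|_B^*}{2\sqrt a}. \tag{3.1}$$

**Lemma 3.1.** *The matrix (2.1) belongs to $\mathcal P$, and*
$$\frac{\det\bar B_+}{\det\bar B}=\Big(\frac{2a\cosh\theta}{a+b}\Big)^2,\qquad \sqrt a\le e^\theta\sqrt b,\qquad \|r\|_{B_+}^*\le2\sqrt b\,\sinh\theta. \tag{3.2}$$

*Proof.* The update and the claims are invariant under $B\mapsto P^{\mathrm T}BP$, $s\mapsto P^{-1}s$, $y\mapsto P^{\mathrm T}y$ for invertible $P$. We may therefore assume that $\bar B=I$. Then $c=r+2s$, $\|s\|^2=b$ and $c^{\mathrm T}s=a+b$, which gives
$$\|c\|^2=\|r\|^2+4a=4a\cosh^2\theta,\qquad c^{\mathrm T}r=\|c\|^2-2(a+b).$$
Since $\bar B_+=I+(rc^{\mathrm T}+cr^{\mathrm T})/(2(a+b))$, we obtain
$$\det\bar B_+=\Big(1+\frac{c^{\mathrm T}r}{2(a+b)}\Big)^2-\frac{\|c\|^2\|r\|^2}{4(a+b)^2}=\frac{4a^2\cosh^2\theta}{(a+b)^2}.$$
The quadratic forms of $\bar B_+$ and $I$ agree on $r^\perp$, so $\bar B_+$ has at least $n-1$ positive eigenvalues. Its determinant is positive, and hence $B_+\in\mathcal P$.

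The Cauchy-Schwarz inequality for $c^{\mathrm T}s$ gives
$$a+b\le2\sqrt{ab}\cosh\theta, \tag{3.3}$$
which implies $\sqrt{a/b}\le e^\theta$.

The last claim is trivial if $r=0$. Otherwise, apply the cofactor formula in an orthonormal basis beginning with $r/\|r\|$. It gives $r^{\mathrm T}\bar B_+^{-1}r=\|r\|^2/\det\bar B_+$. By (3.3),
$$\|r\|_{B_+}^*=2\sqrt a\sinh\theta\,\frac{a+b}{2a\cosh\theta}\le2\sqrt b\sinh\theta.\qquad\square$$

We measure the discrepancy between $A,B\in\mathcal P$ by
$$D(A,B)=\log\det\frac{A^{\mathrm T}+B}{2}-\frac12\log\det\bar A-\frac12\log\det\bar B.$$
For symmetric matrices, this is the logarithm of the excentricity of Dunagan and Harvey [7]. Vladu [22] used that potential to carry a symmetric preconditioner along an interior point path, and the amortization in Lemma 3.7 follows his idea. In the nonsymmetric case the transpose on $A$ is essential.

**Lemma 3.2.** *Let $A,A',B\in\mathcal P$.*

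(i) *We have $D(A,B)\ge0$, and $\|v\|_A^*\le2e^{D(A,B)}\|v\|_B^*$ for all $v$.*

(ii) *If the symmetric parts of $A$ and $A'$ are at least $I/2$, then $|D(A',B)-D(A,B)|\le3\|A'-A\|_1$.*

*Proof.* (i) Since $\det(I+Z)\ge1$ for skew-symmetric $Z$, every $X\in\mathcal P$ satisfies $\det X\ge\det\bar X$. If $t_i$ are the eigenvalues of $\bar A^{-1}\bar B$, it follows that
$$D(A,B)\ge\sum_i\log\frac{1+t_i}{2\sqrt{t_i}}.$$
Each term is nonnegative. Hence $D(A,B)\ge0$ and $\sqrt{t_i}\le2e^{D(A,B)}$ for all $i$, which proves (i).

(ii) Put $E=A'-A$ and $A_t=A+tE$ for $0\le t\le1$. Then
$$\frac{d}{dt}D(A_t,B)=\operatorname{tr}\Big[\Big((A_t^{\mathrm T}+B)^{-1}-\tfrac12\bar A_t^{-1}\Big)E^{\mathrm T}\Big].$$
Both inverses have operator norm at most $2$, so the derivative is at most $3\|E\|_1$ in absolute value. $\square$

The next lemma shows that $D$ pays for the error $\theta$, even when the secant pair is inexact.

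**Lemma 3.3.** *Let $A,B\in\mathcal P$ and $s\ne0$. If $\|y-As\|_A^*\le\delta\|s\|_A$ with $0\le\delta\le1/3$, then $s^{\mathrm T}y>0$ and*
$$D(A,B_+)\le D(A,B)-\log\cosh\theta+\delta.$$

*Proof.* We have $a\ge(1-\delta)\|s\|_A^2>0$. Put $v=y-As$ and $w=(A^{\mathrm T}+B)^{-1}r$. Since $c=(A^{\mathrm T}+B)^{\mathrm T}s+v$, we have $c^{\mathrm T}w=a-b+v^{\mathrm T}w$. Therefore
$$\frac{\det(A^{\mathrm T}+B_+)}{\det(A^{\mathrm T}+B)}=1+\frac{c^{\mathrm T}w}{a+b}=\frac{2a+v^{\mathrm T}w}{a+b}.$$
Together with (3.2), this gives
$$D(A,B_+)-D(A,B)=\log\Big(1+\frac{v^{\mathrm T}w}{2a}\Big)-\log\cosh\theta. \tag{3.4}$$

The definition of $w$ can be written as $B(w+s)=As-A^{\mathrm T}w+v$. Multiplying by $(w+s)^{\mathrm T}$ yields
$$0\le\|s\|_A^2-\|w\|_A^2+\|v\|_A^*\big(\|w\|_A+\|s\|_A\big).$$
Thus $\|w\|_A\le(1+\delta)\|s\|_A$, and
$$\frac{v^{\mathrm T}w}{2a}\le\frac{\delta(1+\delta)}{2(1-\delta)}\le\delta.$$
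Substitution in (3.4) proves the lemma. $\square$

We now bound the length of an inner call by the *decrease* of $D$, so that the bounds for successive calls can be telescoped. The factor $1/(k+1)$ in the stopping test is included for this purpose.

**Lemma 3.4.** *Suppose that $\bar A\succeq I/2$, that $\|A\|\le\kappa$ with $\kappa\ge1$, and that $u\mapsto\widetilde G(u)-Au$ is $\frac1{100}$-Lipschitz on $\mathbb R^n$. Then Algorithm 2.1 does not fail, and it returns after $K$ steps, where*
$$K\le2\log_2\frac{200\kappa}{\eta}+100\big(D(A,B_0)-D(A,B_K)\big). \tag{3.5}$$

*Proof.* If $g_0=0$, then $K=0$ and there is nothing to prove. Otherwise, attach the index $k$ to the quantities in (3.1). The hypotheses give
$$\|y_k-As_k\|_A^*\le\tfrac1{50}\|s_k\|_A,\qquad a_k\ge0.49\|s_k\|^2,\qquad\|y_k\|\le1.01\kappa\|s_k\|. \tag{3.6}$$
In particular, no failure occurs.

Put $D_k=D(A,B_k)$ and $W_k=\sum_{i<k}\log\cosh\theta_i$. Lemma 3.3 gives $0\le W_k\le D_0-D_k+k/50$. Since $50\log2>34$, we have
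$$e^{34W_k}\le2^{k+50(D_0-D_k)}. \tag{3.7}$$

Because $B_ks_k=-g_k$, we have $r_k=g_{k+1}$ and $\sqrt{b_k}\le\|g_k\|_{B_k}^*$. Also $\cosh^{32}\theta\ge1+16\sinh^2\theta\ge8\sinh\theta$. Repeated use of the last inequality in (3.2) now gives
$$\sqrt{b_k}\le\|g_k\|_{B_k}^*\le4^{-k}e^{32W_k}\sqrt{b_0},\qquad k\ge1. \tag{3.8}$$
By (3.7) and Lemma 3.2(i), it follows that $\|g_k\|_A^*\le2^{1-k+50D_0}\sqrt{b_0}$. Hence the stopping test holds at some first index $K\ge1$.

To bound $K$, note that $b_0\le\|s_0\|\|g_0\|$. Then (3.2) and (3.6) give
$$\sqrt{b_0}\le\frac{e^{\theta_0}}{0.7}\|g_0\|,\qquad \|y_{K-1}\|\le\frac{1.01\kappa\,e^{\theta_{K-1}}}{0.7}\sqrt{b_{K-1}}.$$
Both $e^{\theta_0}$ and $e^{\theta_{K-1}}$ are at most $2e^{W_K}$. Moreover, $\sqrt{b_{K-1}}\le4^{1-K}e^{32W_K}\sqrt{b_0}$, by (3.8) if $K\ge2$ and trivially if $K=1$. Therefore
$$\|y_{K-1}\|\le33\kappa\,4^{-K}e^{34W_K}\|g_0\|\le33\kappa\,2^{-K+50(D_0-D_K)}\|g_0\|.$$
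On the other hand, the test fails at $K-1$ and holds at $K$, so
$$\|y_{K-1}\|\ge\|g_{K-1}\|-\|g_K\|\ge\frac{\eta\|g_0\|}{K(K+1)}\ge\frac{\eta\|g_0\|}{6\cdot2^{K/2}}.$$
Comparing the two estimates gives (3.5). $\square$

Lemma 3.2(ii) involves the nuclear norm. To treat every $p$, we compare $B$ with a matrix from which the small singular values of the Jacobian have been removed. This truncation is used only in the analysis.

**Lemma 3.5.** *There are an absolute constant $C_0$ and, for each $n$, a map $\Phi$ on real $n\times n$ matrices with $\Phi(0)=0$, such that for every $p\in[1,\infty]$ and every integer $m\ge1$:*

(i) $\|\Phi(X)-X\|\le1/200$;

(ii) *$\operatorname{rank}\Phi(X)\le m$ whenever $\|X\|_p\le m^{1/p}/400$;*

(iii) $\|\Phi(X)-\Phi(Y)\|_p\le C_0\|X-Y\|_p$.

*Proof.* Fix a smooth odd function $\psi$ with $|\psi(t)|\le|t|$, equal to $t$ for $|t|\le1/400$ and to $0$ for $|t|\ge1/200$. For a singular value decomposition $X=U\Sigma V^{\mathrm T}$, put $\Phi(X)=X-U\psi(\Sigma)V^{\mathrm T}$. Then (i) holds. Under the hypothesis of (ii), at most $m$ singular values exceed $1/400$, which proves (ii).

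For (iii) we use the classical Fourier argument. Let
$$X^\sharp=\begin{pmatrix}0&X\\X^{\mathrm T}&0\end{pmatrix}.$$
Then $\|X^\sharp\|_p=2^{1/p}\|X\|_p$. Since $\psi$ is odd, $\psi(X^\sharp)=(X-\Phi(X))^\sharp$. Duhamel's formula gives
$$\|e^{i\xi X^\sharp}-e^{i\xi Y^\sharp}\|_p\le|\xi|\,\|X^\sharp-Y^\sharp\|_p.$$
Writing $\psi(t)=\int\hat\psi(\xi)e^{i\xi t}\,d\xi$, we obtain (iii) with $C_0=1+\int|\xi\hat\psi(\xi)|\,d\xi$. $\square$

We turn to the outer iteration. The following estimates hold whether or not $m$ is large enough for the stage to be completed.

**Lemma 3.6.** *Suppose that Assumption A(i) holds and $R_0\le R$. Whenever a stage of PPS begins its $j$-th call,*
$$\|z_{j-1}-x_0\|\le3R,\qquad\|G_j(z_{j-1})\|\le20R/m. \tag{3.9}$$
*A point $x$ accepted by a stage with parameter $\mu$ satisfies $\|F(x)\|\le2\mu R$ if $q=1$, and $f(x)-f(x^*)\le\mu R^2$ if $q=2$.*

*Proof.* The continuous, strongly monotone map $F_\mu$ has a unique zero $x_\mu$. Monotonicity of $F$ gives $(x_\mu-x_0)^{\mathrm T}(x_\mu-x^*)\le0$, so $\|x_\mu-x_0\|\le R$. Put
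$$\rho_j=\gamma\|G_j(z_{j-1})\|,\qquad e_j=\gamma G_j(z_j).$$
By (2.4), $\|e_j\|\le\eta\rho_j$.

*Mode $q=1$.* We show by induction that every stage starts with $\|F_\mu(z_0)\|\le2\mu R$. This holds initially, and abandoning a stage preserves it.

In this mode $\rho_j=\|F_\mu(z_{j-1})\|$. By (2.4) and (2.5),
$$\|F_\mu(z_j)\|\le\eta\rho_j+\Big(1-\frac1m\Big)(1+\eta)\rho_j\le\Big(1-\frac1{2m}\Big)\rho_j.$$
Thus $\rho_j\le2\mu R$ and $\|z_{j-1}-x_\mu\|\le2R$, which proves (3.9).

An accepted point satisfies $\|F_\mu(x)\|\le2e^{-3}\mu R\le0.1\mu R$, and hence $\|x-x_0\|\le1.1R$. It follows that $\|F(x)\|\le1.2\mu R$ and $\|F_{\mu/2}(x)\|\le0.65\mu R$. This closes the induction.

*Mode $q=2$.* Let $f_\mu=f+\frac\mu2\|\cdot-x_0\|^2$. We show that every stage starts with
$$f_\mu(z_0)-f_\mu(x_\mu)\le\mu R^2,\qquad\|F_\mu(z_0)\|\le20\mu mR. \tag{3.10}$$
Initially this follows from $\|F(x_0)\|\le\mu_0R$ and strong convexity. Doubling $m$ preserves it.

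Put $t=1/m$, $v_j=z_{j-1}+m(z_j-z_{j-1})$ and
$$E_j=\Big(\frac2\mu\big(f_\mu(z_j)-f_\mu(x_\mu)\big)+\|v_j-x_\mu\|^2\Big)^{1/2}.$$
Then $v_0=z_0$ and $E_0\le2R$. Both $z_j$ and $v_j$ lie within $E_j$ of $x_\mu$, and $w_j=z_{j-1}+(v_{j-1}-z_{j-1})/(m+1)$.

For $\tilde z=(1-t)z_{j-1}+tx_\mu$, we have
$$\tilde z-z_j=t(x_\mu-v_j),\qquad \tilde z-w_j=\frac t{1+t}\big[(x_\mu-v_{j-1})+t(x_\mu-z_{j-1})\big].$$
The function $f_\mu+\frac{\gamma-\mu}2\|\cdot-w_j\|^2$ is $\gamma$-strongly convex and has gradient $e_j$ at $z_j$. Since $\gamma t^2=\mu$, this gives
$$f_\mu(z_j)+\frac\mu2\|v_j-x_\mu\|^2\le f_\mu(\tilde z)+\frac{\gamma-\mu}2\|\tilde z-w_j\|^2+t\|e_j\|E_j.$$
Strong convexity of $f_\mu$ and convexity of the squared norm give
$$f_\mu(\tilde z)\le(1-t)f_\mu(z_{j-1})+tf_\mu(x_\mu)-\frac\mu2t(1-t)\|z_{j-1}-x_\mu\|^2,$$
$$\frac{\gamma-\mu}2\|\tilde z-w_j\|^2\le\frac\mu2(1-t)\big(\|v_{j-1}-x_\mu\|^2+t\|z_{j-1}-x_\mu\|^2\big).$$
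Combining these three inequalities yields $E_j^2\le(1-t)E_{j-1}^2+2t\|e_j\|E_j/\mu$. Hence
$$E_j\le(1-t/2)E_{j-1}+2t\|e_j\|/\mu.$$

Suppose that $E_{j-1}\le2R$ and $\rho_j\le20\mu mR$, as holds for $j=1$. Then $\|e_j\|\le\mu R/16$, so
$$E_j-R/4\le(1-t/2)(E_{j-1}-R/4), \tag{3.11}$$
and $E_j\le2R$. Consequently, each of $\|z_j-z_{j-1}\|$, $\|w_j-z_{j-1}\|$ and $\|w_{j+1}-z_j\|$ is at most $4R/m$. By (2.5),
$$\|F_\mu(z_j)\|\le\|e_j\|+\gamma\|z_j-w_j\|\le9\mu mR,\qquad\rho_{j+1}\le13\mu mR.$$
Induction on $j$ proves (3.9).

For an accepted point, (3.11) gives $E_{6m}\le(\frac14+\frac74e^{-3})R<0.34R$. Thus $f_\mu(x)\le f_\mu(x_\mu)+\mu R^2/16$ and $\|x-x_0\|\le2R$. Comparing $f_\mu(x_\mu)$ with $f_\mu(x^*)$ and with $f_\mu(x_{\mu/2})$, we find
$$f(x)-f(x^*)\le\tfrac9{16}\mu R^2,\qquad f_{\mu/2}(x)-f_{\mu/2}(x_{\mu/2})\le\tfrac5{16}\mu R^2.$$
Also $\|F_{\mu/2}(x)\|\le9\mu mR+\mu R\le10\mu mR$. Hence (3.10) holds at the next stage. $\square$

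**Lemma 3.7.** *Suppose that Assumption A holds and $R_0\le R$. Put $C_1=\max\{16000,1458C_0\}$. A stage with $\gamma\ge C_1\Lambda m^{-1/p}$ is not abandoned.*

*Proof.* Consider the stage with the limit (2.6) removed. The proof of Lemma 3.6 does not use that limit, so (3.9) still holds. Define
$$X_0=0,\qquad X_j=F'(z_{j-1})/\gamma\quad(j\ge1),\qquad A_j=I+\Phi(X_j).$$
By (3.9), $\|X_j\|_p\le3\Lambda/\gamma\le3m^{1/p}/C_1$. Monotonicity and Lemma 3.5 then give
$$\operatorname{rank}\Phi(X_j)\le m,\qquad\bar A_j\succeq I/2,\qquad\|A_j\|\le2m.$$

We first check the remaining hypothesis of Lemma 3.4. A call with $G_j(z_{j-1})=0$ takes no steps and satisfies (3.5) trivially. In any other call, $0<\Delta\le40R/m$. Let
$$E(h)=G_j(z_{j-1}+h)-G_j(z_{j-1})-(I+X_j)h.$$
Then $E(0)=0$, and $\|E'(h)\|\le M\Delta/\gamma$ for $\|h\|\le\Delta$. Outside this ball, (2.3) replaces $E(h)$ by $\|h\|E(\Delta\hat h)/\Delta$, where $\hat h=h/\|h\|$. The derivative of this extension is
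$$\Delta^{-1}E(\Delta\hat h)\hat h^{\mathrm T}+E'(\Delta\hat h)(I-\hat h\hat h^{\mathrm T}).$$
The extended map is continuous, so its Lipschitz constant on $\mathbb R^n$ is at most
$$\frac{2M\Delta}\gamma\le\frac{80\Lambda}{m\gamma}\le\frac{80}{C_1}\le\frac1{200}.$$
In view of Lemma 3.5(i), Lemma 3.4 applies with $A=A_j$ and $\kappa=2m$. By induction on $j$, all $6m$ calls return.

It remains to count their steps. By (2.4) and (3.9), $\|z_j-z_{j-1}\|\le40R/m$. Hence
$$\sum_{j=1}^{6m}\|X_j-X_{j-1}\|_p\le\frac{3\Lambda+240MR}\gamma\le\frac{243m^{1/p}}{C_1}.$$
Each $A_j-A_{j-1}$ has rank at most $2m$. Hölder's inequality and Lemma 3.5(iii) give
$$3\sum_{j=1}^{6m}\|A_j-A_{j-1}\|_1\le3(2m)^{1-1/p}C_0\frac{243m^{1/p}}{C_1}\le m.$$
Since $D(A_0,B^{(0)})=D(I,I)=0$, Lemma 3.2 yields
$$\sum_{j=1}^{6m}\big[D(A_j,B^{(j-1)})-D(A_j,B^{(j)})\big]\le\sum_{j=1}^{6m}\big[D(A_j,B^{(j-1)})-D(A_{j-1},B^{(j-1)})\big]\le m.$$
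Summing (3.5), we find that the stage uses at most
$$12m\log_2(128000m^2)+100m\le m(304+24\log_2m)$$
evaluations. The limit (2.6) is therefore never exceeded. $\square$

We can now prove the main result.

**Theorem 3.1.** *Suppose that Assumption A holds and $0<R_0\le R$. There is an absolute constant $C$, independent in particular of $n$ and $p$, with the following properties.*

(i) *Let $T=(LR+MR^2)/\varepsilon\ge2$. In mode $q=1$, PPS produces a point with $\|F(x)\|\le\varepsilon$ after at most*
$$C\Big(T^{\frac p{p+1}}\log T+\log\frac R{R_0}\Big)$$
*evaluations of $F$.*

(ii) *Let $F=\nabla f$ and $T=(LR^2+MR^3)/\varepsilon\ge2$. In mode $q=2$, PPS produces a point with $f(x)-f(x^*)\le\varepsilon$ after at most*
$$C\Big(T^{\frac p{2p+1}}\log T+\log\frac R{R_0}\Big)$$
*evaluations of $\nabla f$.*

*For $p=\infty$, the exponents are $1$ and $1/2$.*

*Proof.* Put
$$\alpha=\frac1{q+1/p}\in\Big[\frac13,1\Big],\qquad \mu_\varepsilon=\frac{\varepsilon}{2R^q}=\frac{\Lambda}{2T},\qquad m_*(\mu)=\Big(\frac{C_1\Lambda}{\mu}\Big)^\alpha.$$
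If $\mu_0\le\mu_\varepsilon$, then $\|F(x_0)\|\le\mu_\varepsilon R$. In that case $x_0$ already has the required accuracy, by convexity when $q=2$. Assume now that $\mu_0>\mu_\varepsilon$.

By Lemma 3.7, a stage can be abandoned only if $m<m_*(\mu)$. Thus a stage is eventually completed at each value of $\mu$. Since $m_*(\mu)$ never decreases during the run, we always have $m=1$ or $m\le2m_*(\mu)$.

By Lemma 3.6, it suffices to count evaluations up to the first completed stage with $\mu\le\mu_\varepsilon$. All stages up to that one have $\mu>\mu_\varepsilon/2$, and hence $m_*(\mu)\le m_\varepsilon:=(4C_1T)^\alpha$. They fall into three groups.

- The abandoned stages have distinct powers of two as their values of $m$. These sum to at most $2m_\varepsilon$.
- The completed stages with $m\ge2$ have distinct values of $\mu$. Their values of $m$ sum to at most $2m_\varepsilon/(1-2^{-1/3})\le10m_\varepsilon$.
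- The completed stages with $m=1$ number at most $2+\log_2(\mu_0/\mu_\varepsilon)\le2+\log_2(2TR/R_0)$.

By (2.6), the first two groups cost $O(m_\varepsilon\log m_\varepsilon)=O(T^\alpha\log T)$ evaluations. Each stage in the third group costs at most $304$. $\square$

If $R$ is known, the choice $R_0=R$ removes the second term. An underestimate of $R$ costs only an additive logarithm.

## 4. Lower bounds and comparisons

We consider deterministic methods that choose each evaluation point from the previous answers and return a point after at most $N$ evaluations. They may know $p$, $L$, $M$ and $R$, and may use unlimited storage and arithmetic. For minimization, an evaluation returns both $f$ and $\nabla f$.

**Theorem 4.1.** *There is an absolute constant $c_0>0$ with the following property. Let $p\in[1,\infty]$, $L,M\ge0$, $R>0$, $N\ge1$ and $n\ge3N+4$. For every deterministic method that uses at most $N$ evaluations:*

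(i) *there is a map $F$ satisfying Assumption A for which the returned point has*
$$\|F(x)\|\ge c_0(LR+MR^2)N^{-1-1/p};$$

(ii) *there is a convex function $f$, with $\nabla f$ satisfying Assumption A, for which the returned point has*
$$f(x)-\min f\ge c_0(LR^2+MR^3)N^{-2-1/p}.$$

*Proof.* We may take $x_0=0$. We may also take $n=3N+4$, since further variables can be added without affecting the problem. It suffices to prove the bounds for the $L$-term and the $M$-term separately.

*Part 1: the $L$-term.* We use the standard resisting oracle [15] with the instances of Park and Ryu [17] and of Nesterov [16]. Put $d=2N+3$, and let $\mathbf e_1,\dots,\mathbf e_d$ be the standard basis of $\mathbb R^d$.

For (i), define $S\mathbf e_i=\mathbf e_{i+1}$ for $i<d$ and $S\mathbf e_d=-\mathbf e_1$, and put
$$J=\tfrac12(I-S),\qquad \zeta=\frac{\mathbf 1}{2\sqrt d}.$$
For (ii), put
$$J=\tfrac14\operatorname{tridiag}(-1,2,-1),\qquad \zeta_i=\frac1{2\sqrt d}\Big(1-\frac i{d+1}\Big).$$
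In both cases $J$ is monotone, $\|J\|\le1$, $\|\zeta\|\le1/2$, and $J\zeta$ is a multiple of $\mathbf e_1$. Also $J\mathbf e_i\in\operatorname{span}\{\mathbf e_1,\dots,\mathbf e_{i+1}\}$ for $i<d$.

For an $n\times d$ matrix $U$ with orthonormal columns $u_i$, define
$$\ell(\xi)=UJ(U^{\mathrm T}\xi-\zeta),\qquad \varphi(\xi)=\tfrac12(U^{\mathrm T}\xi-\zeta)^{\mathrm T}J(U^{\mathrm T}\xi-\zeta).$$
In case (ii), $\ell=\nabla\varphi$ and $\min\varphi=0$.

Let a method query $\xi_1,\dots,\xi_N$ and return $\xi_{N+1}$. Choose $u_1$ arbitrarily. Once $\xi_k$ is known, choose $u_{k+1}$ orthogonal to $u_1,\dots,u_k$ and to $\xi_1,\dots,\xi_k$. At the end, choose the remaining columns orthogonal to all the $\xi_k$. This is possible because $n=d+N+1$. The answer at $\xi_k$ depends only on $u_1,\dots,u_{k+1}$, so the construction is consistent.

The vector $\omega=U^{\mathrm T}\xi_{N+1}$ vanishes from coordinate $N+2$ onward. In case (i), we have $\mathbf 1^{\mathrm T}J\omega=0$ and $\mathbf 1^{\mathrm T}J\zeta=1/(2\sqrt d)$. In case (ii), put $\delta=\omega-\zeta$ and $\delta_0=\delta_{d+1}=0$. Then
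$$\varphi(\xi_{N+1})=\frac18\sum_{i=0}^d(\delta_{i+1}-\delta_i)^2,\qquad\delta_{N+2}=-\frac1{4\sqrt d}.$$
In the respective cases, the Cauchy-Schwarz inequality gives
$$\|\ell(\xi_{N+1})\|\ge\frac1{2d},\qquad\varphi(\xi_{N+1})\ge\frac1{128d^2}. \tag{4.1}$$
The scaled instances $F(x)=Ld^{-1/p}R\,\ell(x/R)$ and $f(x)=Ld^{-1/p}R^2\varphi(x/R)$ satisfy Assumption A and give the $L$-terms.

*Part 2: the $M$-term.* We place the same instances away from the origin and make the Jacobian vanish at the origin.

Fix a smooth nondecreasing function $h$, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Fix a point $o$ with $\|o\|=10$. Put $\pi(x)=h(\|x\|)x$, which is the gradient of a convex function, and define $\Psi$ by
$$\nabla\Psi(x)=\pi(x)+\pi(x-o)-x,\qquad\Psi(o)=0.$$
At every point, at least one of $\pi'(x)$ and $\pi'(x-o)$ equals $I$, so $\Psi$ is convex. It is nonnegative and vanishes on the unit ball about $o$. Its Hessian is $0$ near the origin and is $I$ on the shell $2\le\|x\|\le4$.

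With $\chi(x)=h(\|x\|/2)$, define in the respective cases
$$\hat F(x)=\chi(x)\ell(x-o)+\lambda\nabla\Psi(x),\qquad\hat f(x)=\chi(x)\varphi(x-o)+\lambda\Psi(x).$$
Off the shell, $\chi$ is locally constant. On the shell, the derivatives of the first terms up to order three are bounded in operator norm by absolute constants. A sufficiently large absolute constant $\lambda\ge3$ therefore makes $\hat F$ monotone and $\hat f$ convex.

The matrices $\hat F'$ and $\nabla^2\hat f$ vanish at the origin, and they are Lipschitz in the operator norm with an absolute constant $C_2$. The point $o+U\zeta$ is a solution of norm at most $11$, and $\min\hat f=0$.

Each evaluation of the new instance can be computed from one evaluation of the old instance at $x-o$. By Part 1, we can choose $U$ so that (4.1) holds at $\xi=x-o$, where $x$ is the returned point.

Suppose first that $\|x\|\le4$. Then $\nabla\Psi(x)=\pi(x)-o$, so $\|\hat F(x)\|\ge6\lambda-15\ge1$. Integrating along the segment from $o$ to $x$ gives $\hat f(x)\ge\Psi(x)\ge\int_2^6t\,dt\ge1$.

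Suppose next that $\|x\|\ge4$. Then $\hat f(x)\ge\varphi(\xi)$, and $\hat F(x)=\ell(\xi)+t\xi$ with $t=\lambda h(\|\xi\|)$. If $t>0$, then $\|\xi\|>1$, and monotonicity of $\ell$ gives
$$\tfrac32\|\xi\|\,\|\hat F(x)\|\ge\hat F(x)^{\mathrm T}(\xi-U\zeta)\ge\tfrac12t\|\xi\|^2.$$
Hence $t\|\xi\|\le3\|\hat F(x)\|$, which is also true for $t=0$. It follows that $\|\ell(\xi)\|\le4\|\hat F(x)\|$.

Wherever $x$ lies, we conclude that $\|\hat F(x)\|\ge1/(8d)$ in case (i), and $\hat f(x)\ge1/(128d^2)$ in case (ii). Finally, put
$$\tau=\frac{MR^2}{121C_2n^{1/p}},\qquad F(x)=\tau\hat F\Big(\frac{11x}R\Big),\qquad f(x)=\frac{\tau R}{11}\hat f\Big(\frac{11x}R\Big).$$
Since $\|X\|_p\le n^{1/p}\|X\|$, these instances satisfy Assumption A with $L=0$. They give the $M$-terms because $d\le n\le7N$. $\square$

Thus Theorem 3.1 with $R_0=R$ is sharp in $L$, $M$, $R$ and $\varepsilon$, apart from the factor $\log T$.

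To compare with results that assume only operator-norm bounds, we state the following consequence.

**Corollary 4.1.** *Suppose that Assumption A holds with $p=\infty$, let $R_0=R$, and let $T\ge2$ be as in Theorem 3.1. In cases (i) and (ii) of that theorem, PPS needs respectively*
$$O\big(\min\{T,(nT)^{1/2}\}\log T\big)\qquad\text{and}\qquad O\big(\min\{T^{1/2},(nT)^{1/3}\}\log T\big)$$
*evaluations.*

*Proof.* Assumption A also holds with $p=1$ and constants $nL$ and $nM$. Since PPS does not depend on $p$, both bounds of Theorem 3.1 apply to the same run. If the second term of either minimum is the smaller one, then $n\le T$, and so $\log(nT)\le2\log T$. $\square$

A residual bound implies a gap bound on bounded sets, because $F(z)^{\mathrm T}(x-z)\le\|F(x)\|\|x-z\|$. Table 4.1 compares the numbers of evaluations, with problem constants and logarithms omitted.

| Problem | Jiang and Mokhtari [10, 11] | PPS, operator-norm bounds | PPS, Schatten $p$-norm bounds |
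|---|---|---|---|
| Monotone | $\min\{\varepsilon^{-1},n^{2/5}\varepsilon^{-4/5}\}$ | $\min\{\varepsilon^{-1},n^{1/2}\varepsilon^{-1/2}\}$ | $\varepsilon^{-p/(p+1)}$ |
| Convex | $\min\{\varepsilon^{-1/2},n^{1/5}\varepsilon^{-2/5}\}$ | $\min\{\varepsilon^{-1/2},n^{1/3}\varepsilon^{-1/3}\}$ | $\varepsilon^{-p/(2p+1)}$ |

TABLE 4.1. *Evaluations needed for accuracy $\varepsilon$.*

In both rows, the earlier bound improves on the classical first-order rate after about $n^2$ evaluations, whereas the new bound does so after about $n$. By Theorem 4.1 with $p=\infty$, no deterministic method can do so within $(n-4)/3$ evaluations.

In low dimension, cutting-plane methods offer logarithmic dependence on $1/\varepsilon$, so we do not claim optimality for fixed $n$. The optimality statement concerns the last column of the table, where the number of evaluations may be far smaller than $n$.

## 5. Conclusions

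For monotone equations and convex minimization with Schatten-Lipschitz Jacobians, we have determined the dimension-free deterministic evaluation complexity up to one logarithmic factor. The nonlinear problems have the same exponents as the linear ones. These exponents are attained by a nonsymmetric Perry-type update inside a proximal iteration, without knowledge of the smoothness constants or the Schatten index.

The analysis assumes monotonicity and exact arithmetic. Unlike the method of [5], PPS stores the updates made during a stage. Its constants were chosen to keep the proofs short, and we have not tested it numerically. We leave open whether the logarithmic factor can be removed, whether randomization helps, and whether the same rates are possible with a bounded number of stored vectors.
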